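\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm i}
\newcommand{\pLR}{\hat p_n^{\mathrm{LR}}}

\title{Three absolute values suffice, and two need not:\\
Type-I error of the saddlepoint sign-flipping test\\
for i.i.d.\ data at exponentially small levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under tail and variance assumptions alone, the Lugannani--Rice approximation to a resampling $p$-value has vanishing relative error when the cutoff tends to zero. This covers significance levels $e^{-o(n)}$. At levels $e^{-cn}$, the approximation is off by a constant factor for lattice data. We determine when the resulting one-sided test still has the correct Type-I error. Consider the sign-flipping test for $n$ i.i.d.\ copies of a symmetric variable $X$, with $0<c<\P[X\ne0]\log2$ and no moment assumptions. If $|X|$ has at least three support points, the ratio of the Type-I error to the level tends to one. If it has two commensurable support points, this fails on a countable dense set of exponents $c$. The limit points of the ratio then lie in $[\log2,\,2\log2]$, and neither constant can be improved. If it has one support point, the failure occurs at every exponent and is unbounded as $c$ varies. These results follow from a necessary and sufficient condition for more general conditionally independent summands, together with the fact that no number is a sum of two integer powers of a real $\beta>1$ in three different ways.
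\end{abstract}

\section{Introduction}

\subsection{Saddlepoint tests at very small levels}

The saddlepoint approximation (SPA) of Lugannani and Rice (1980) replaces a resampling $p$-value $p_n$ by a closed-form expression $\hat p_n$. It is most useful at very small significance levels, where resampling is too expensive. Niu, Ray Choudhury and Katsevich (2024), henceforth NRK, proved that $p_n/\hat p_n\to1$ in probability for averages of conditionally independent variables. They applied this to the SPA for the sign-flipping test, which goes back to Daniels (1955). Their theorem needs no smoothness or lattice assumption, but the cutoff for the average must tend to zero. In terms of the level $\alpha_n$, this means $\log(1/\alpha_n)=o(n)$. They name the large deviation regime as a direction for future work.

The statement $p_n/\hat p_n\to1$ cannot be extended to that regime. For lattice summands, the two $p$-values differ by the constant factor of Bahadur and Rao (1960). A user of the test, however, mainly needs a different guarantee, namely that under the null hypothesis
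\begin{equation}\label{eq:goal}
\P[\hat p_n\le\alpha_n]=\alpha_n(1+o(1)).
\end{equation}
This probability averages over the conditioning variables. They move the critical value relative to the lattice, so the lattice errors may cancel. We ask how far \eqref{eq:goal} extends beyond the range treated by NRK.

\subsection{Our contributions}

\textbf{We determine the laws and exponents for which the one-sided saddlepoint sign-flipping test satisfies \eqref{eq:goal}} (Theorem~\ref{thm:sign}). The observations are i.i.d.\ copies of a fixed symmetric variable $X$. The levels are $\alpha_n=e^{-(c+o(1))n}$ with $0<c<c^*=\P[X\neq0]\log2$. The answer is as follows, where $0$ counts as a support point and the last column is a supremum over laws, exponents and sequences of levels.
\begin{center}
\begin{tabular}{llc}
\toprule
Support of $|X|$ & Exponents where \eqref{eq:goal} can fail & Worst inflation\\
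\midrule
One point & All & $\infty$\\
Two points, rational ratio & A countable dense set & $2\log2$\\
Two points, irrational ratio & None & $1$\\
Three or more points & None & $1$\\
\bottomrule
\end{tabular}
\end{center}
Thus the range $\log(1/\alpha_n)=o(n)$ cannot be enlarged for paired binary data, where $X\in\{-1,0,1\}$. For data with support $\{-2,\dots,2\}$, it extends to every $c<c^*$. In the latter case, \textbf{the saddlepoint test attains its level asymptotically, while the exact test that it approximates is conservative by a constant factor.} No law allows $c>c^*$ (Proposition~\ref{prop:other}).

The table rests on two results. The first concerns general i.i.d.\ summands whose exponential tilts, given the conditioning variables, have bounded relative entropy. For the Lugannani--Rice formula with a mild lower truncation, \textbf{\eqref{eq:goal} holds at an exponent if and only if the log-likelihood ratio of the corresponding tilt is non-lattice} (Theorem~\ref{thm:main}). In the lattice case we compute the limiting oscillation. The second result is arithmetic (Lemma~\ref{lem:powers}). It shows that for sign-flipping with three absolute values, the lattice case never occurs.

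We also show by example that the truncation is needed in general. Under the assumptions of NRK, the untruncated formula can be negative with polynomially small probability (Proposition~\ref{prop:floor}). For sign-flipping with $n\ge14$, the truncation has no effect.

\subsection{Related work}

The successor to NRK by Niu, Huang, Ray Choudhury and Katsevich (arXiv:2407.08911) gives finite-sample bounds on $p_n/\hat p_n-1$, matching lower bounds in special cases, and Type-I error control at fixed levels. Those bounds do not vanish in the large deviation regime.

The cancellation studied here has been seen numerically. In logistic regression, Johnsen et al.\ (2021, Section 5.1) found that the conditional Type-I error of the uncorrected SPA oscillates around $\alpha$ and averages to about $\alpha$. They condition on a sufficient statistic, so their setting differs from ours. Pierce and Peters (1999) argued for omitting continuity corrections on the related ground of approximate conditioning. We know of no earlier theorem that decides when the cancellation is exact.

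Our conditional tail estimate (Lemma~\ref{lem:br}) is of a standard kind; see Bahadur and Rao (1960), Chaganty and Sethuraman (1993), and Bovier and Mayer (2015). The closest technical precedent is the analysis of random codes by Honda (2015). He also averages a conditional tail probability over the conditioning variables, and a squared Gaussian term arises there as it does here. His explicit formula assumes a two-dimensional non-lattice condition. Our condition is one-dimensional and necessary, and we decide exactly when it holds for sign-flipping. That step uses irreducibility theorems of Ljunggren (1960), as corrected by Mills (1985), and of Schinzel (1962).

\subsection{Overview of the paper}

Section~\ref{sec:general} states the general criterion, and Section~\ref{sec:sign} applies it to sign-flipping. Section~\ref{sec:proof} proves the criterion, and Section~\ref{sec:discussion} describes what remains open. The other proofs are in the appendices.

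\section{Type-I error for conditionally independent variables}\label{sec:general}

Let $(Z_i,W_i)_{i\ge1}$ be i.i.d.\ copies of $(Z,W)$. We assume that the conditional law of the real variable $W$ given $Z$ has mean zero and that $\P[W\ne0]>0$. Put $\F_n=\sigma(Z_1,\dots,Z_n)$ and $S_n=\sum_{i=1}^nW_i$. We work under the null hypothesis, so the resampling distribution is the law of $S_n$ given $\F_n$. The exact $p$-value $p_n$ is the mass that this law gives to $[S_n,\infty)$.

\subsection{Assumption on the summands}

With primes denoting derivatives in $u$, let
\[
k(u,z)=\log\E[e^{uW}\mid Z=z],\qquad j(u,z)=uk'(u,z)-k(u,z).
\]
Thus $j\geq0$ is the relative entropy of the conditional law tilted by $u$. It satisfies $j'=uk''$ and $j(0+,z)=0$.

\begin{assumption}\label{as:entropy}
There are constants $u^*\in(0,\infty]$ and $M<\infty$ such that, almost surely, $k(u,Z)<\infty$ and $j(u,Z)\le M$ for all $u\in(0,u^*)$.
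\end{assumption}

This holds with any finite $u^*$ if $W$ is bounded. It holds with $u^*=\infty$ and $M=\log(1/\eta)$ if each conditional law has a largest support point of mass at least $\eta>0$. The second case includes sign-flipping with arbitrary magnitudes.

Set $I(u)=\E[j(u,Z)]$ and $V(u)=\E[k''(u,Z)]$. By Lemma~\ref{lem:moments} below, $V$ is finite and continuous, and $I'(u)=uV(u)>0$. Hence $I$ is an increasing bijection from $(0,u^*)$ onto an interval $(0,c^*)$.

\subsection{The saddlepoint test}

We use the unnormalized sums $K_n(u)=\sum_{i=1}^nk(u,Z_i)$ and $J_n(u)=\sum_{i=1}^nj(u,Z_i)$. Suppose that $K_n'(u)=S_n$ has a root $\hat s>0$ in the interior of $\{K_n<\infty\}$, with $K_n''(\hat s)>0$. Define $r=\sqrt{2J_n(\hat s)}$, $\lambda=\hat s\sqrt{K_n''(\hat s)}$, and
\begin{equation}\label{eq:lr}
\pLR=1-\Phi(r)+\phi(r)\Big(\frac1\lambda-\frac1r\Big),\qquad
\hat p_n=\max\Big\{\pLR,\ \frac{e^{-r^2/2}}n\Big\}.
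\end{equation}
If there is no such root, set both to $1$. In particular, the test does not reject when $S_n\le0$. Unlike NRK, we do not confine $\hat s$ to a fixed neighborhood of zero. The quantity of interest is
\[
R_n(\alpha)=\P[\hat p_n\le\alpha]/\alpha.
\]

\begin{definition}
The test is \emph{calibrated at the exponent $c$} if $R_n(\alpha_n)\to1$ for every sequence of levels with $n^{-1}\log(1/\alpha_n)\to c$.
\end{definition}

\subsection{Statement of the main result}

A nondegenerate variable is \emph{lattice} if it lies almost surely in a set $\ell_0+\Delta\Z$ with $\Delta>0$. The largest such $\Delta$ is its \emph{span}. Two lattice structures matter here.

The first is conditional. Let $W'$ be a conditionally independent copy of $W$ given $Z$. Let $h$ be the largest positive number with $W-W'\in h\Z$ almost surely, and let $h=0$ if there is none. The second is unconditional, and concerns the log-likelihood ratio
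\[
L_s=sW-k(s,Z).
\]

Write $\{x\}$ for the fractional part of $x$, and define
\[
\Psi_a(x)=\frac{a}{1-e^{-a}}\,e^{-a\{x/a\}}\quad(a>0),\qquad\Psi_0\equiv1.
\]
For $a>0$, this function has period $a$ and mean one.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:entropy} holds. Fix $s\in(0,u^*)$, put $c=I(s)$ and $v=V(s)$, and let $n^{-1}\log(1/\alpha_n)\to c$. Define
\[
\tau_n=\log(1/\alpha_n)-\log\big(s\sqrt{2\pi nv}\big),\qquad
\gamma=\frac{\Var[j(s,Z)]}{s^2v}.
\]
\begin{enumerate}
\item[(a)] If $L_s$ is non-lattice, then $R_n(\alpha_n)\to1$. If in addition $h>0$, the exact test satisfies
\[
\P[p_n\le\alpha_n]/\alpha_n\to(1-e^{-sh})/(sh)<1.
\]
\item[(b)] Suppose $L_s\in\ell_0+\Delta\Z$ has span $\Delta$. Then every limit point of $R_n(\alpha_n)$ lies in
\begin{equation}\label{eq:range}
\Big[\frac{\Delta}{e^\Delta-1},\ \frac{\Delta}{1-e^{-\Delta}}\Big].
\end{equation}
If also $\log(1/\alpha_n)=nc+o(\sqrt n)$ and $n\ell_0-\tau_n\equiv x\pmod\Delta$ for a fixed $x\in(0,\Delta)$, then
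\begin{equation}\label{eq:profile}
R_n(\alpha_n)\to\Pi(x):=\E\big[\Psi_\Delta(x+\gamma\xi^2/2)\big],\qquad\xi\sim N(0,1).
\end{equation}
On $(0,\Delta)$, the function $\Pi$ takes a value at least $1+\kappa$ and a value at most $1-\kappa$, where
\[
\kappa=(1+\omega^2)^{-1/2}(1+\gamma^2\omega^2)^{-1/4},\qquad\omega=2\pi/\Delta.
\]
\end{enumerate}
In particular, the test is calibrated at $c$ if and only if $L_s$ is non-lattice.
\end{theorem}

The last sentence follows because, for each $x$ and $n$, some $\alpha_n\in(e^{-nc-\Delta},e^{-nc}]$ satisfies the congruence in (b).

\subsection{Remarks on Theorem~\ref{thm:main}}

\begin{remark}[Accuracy and calibration]
When $h>0$, the proof shows that $p_n/\hat p_n\to sh/(1-e^{-sh})>1$ for values of $S_n$ within a bounded distance of the critical value. So accuracy of the $p$-value depends on the conditional law of $W$, while calibration depends on the unconditional law of $L_s$. Part (a) with $h>0$ gives calibration without accuracy.
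\end{remark}

\begin{remark}[The truncation]
A guarantee in probability allows an exceptional event whose probability is far larger than $\alpha_n$. The following example, proved in Appendix~\ref{app:floor}, shows that this matters.
\end{remark}

\begin{proposition}\label{prop:floor}
Fix $\nu>4$. Let $\P[Z>y]=y^{-\nu}$ for $y\ge1$, and let $W=Z(B-\pi_0)$, where $B\sim\mathrm{Bernoulli}(\pi_0)$ is independent of $Z$. There are $\pi_0\in(0,1)$ and $\eta>0$ such that
\[
\P[\pLR<0]\ge\eta\,n^{1-\nu/2}\quad\text{for all large }n.
\]
\end{proposition}

Here $|W|\le Z$ and $\E[Z^4]<\infty$, so the summands satisfy the hypotheses of Theorem~1 of NRK. They also satisfy Assumption~\ref{as:entropy}. Yet the ratio of Type-I error to level for the untruncated test tends to infinity whenever $\alpha_n=o(n^{1-\nu/2})$.

\section{Application: Sign-flipping test}\label{sec:sign}

\subsection{The test and its SPA}

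Let $X_1,X_2,\dots$ be i.i.d.\ copies of a symmetric variable $X$ with $q=\P[X\ne0]>0$. The sign-flipping test is the case $Z=|X|$, $W=X$, for which
\[
k(u,z)=\log\cosh(uz),\qquad j(u,z)=uz\tanh(uz)-\log\cosh(uz).
\]
As a function of $uz$, the entropy $j$ increases strictly from $0$ to $\log2$. So Assumption~\ref{as:entropy} always holds, with $u^*=\infty$ and $c^*=q\log2$.

Since $K_n''$ is nonincreasing on $[0,\infty)$, we have $r^2=2\int_0^{\hat s}uK_n''(u)\,du\ge\lambda^2$. Therefore
\begin{equation}\label{eq:signlower}
\pLR\ge1-\Phi(r)\ge\phi(r)/(1+r).
\end{equation}
Also $r^2\le2n\log2$, so $\hat p_n=\pLR$ for $n\ge14$. The results of this section thus concern the ordinary Lugannani--Rice formula.

\subsection{Guarantees and counterexamples}

For $0<c_1<c_2<c^*$, define
\[
\underline R=\liminf_{n\to\infty}\inf_{c\in[c_1,c_2]}R_n(e^{-cn}),\qquad
\overline R=\limsup_{n\to\infty}\sup_{c\in[c_1,c_2]}R_n(e^{-cn}).
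\]

\begin{theorem}\label{thm:sign}
Let $X$ be symmetric with $q>0$, and let $\mathcal M\subset[0,\infty)$ be the support of $|X|$. Let $0<c_1<c_2<c^*=q\log2$.
\begin{enumerate}
\item[(a)] Suppose $\mathcal M$ has at least three points, or has two points $y_1<y_2$ with $y_1/y_2$ irrational. Then the test is calibrated at every $c\in(0,c^*)$, and $\underline R=\overline R=1$.
\item[(b)] Suppose $\mathcal M$ consists of two points $0\le y_1<y_2$ with $y_1/y_2$ rational. Then the exponents at which the test is not calibrated form a countable dense subset of $(0,c^*)$, and
\[
\log2\le\underline R<1<\overline R\le2\log2.
\]
For suitable laws on $\{-1,0,1\}$ and suitable $c_1,c_2$, the values $\underline R$ and $\overline R$ are arbitrarily close to $\log2$ and $2\log2$.
\item[(c)] Suppose $\mathcal M$ is a single point. Then the test is not calibrated at any $c\in(0,c^*)$. Moreover, $\underline R\to0$ and $\overline R\to\infty$ as $c_2\uparrow c^*$.
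\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sign}. Its starting point is that the likelihood ratios at $y$ and $-y$ add up to $2$ for every $y$. If $L_s$ has span $\Delta$, each point of $\mathcal M$ therefore expresses one and the same number as a sum of two powers of $e^\Delta$. The following lemma, proved in Appendix~\ref{app:powers}, limits how often this can happen.

\begin{lemma}\label{lem:powers}
Let $\beta>1$ and $t>0$ be real. The equation $\beta^a+\beta^b=t$ has at most two solutions in integers $a\le b$. If it has two, then $\beta<2$.
\end{lemma}

The next proposition, proved in Appendix~\ref{app:other}, treats levels on either side of the range in Theorem~\ref{thm:sign}. Part (a) concerns the regime of NRK, and we include it to obtain a statement uniform in the level.

\begin{proposition}\label{prop:other}
Let $X$ be symmetric with $q>0$.
\begin{enumerate}
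\item[(a)] If $\E[X^2]<\infty$, $\alpha_n\le1/4$ and $\log(1/\alpha_n)=o(n)$, then $R_n(\alpha_n)\to1$.
\item[(b)] If $c>c^*$, then $R_n(e^{-cn})\to0$.
\end{enumerate}
\end{proposition}

Passing to subsequences along which $n^{-1}\log(1/\alpha_n)$ converges gives the following.

\begin{corollary}
Let $X$ be symmetric with $0<\E[X^2]<\infty$. In case (a) of Theorem~\ref{thm:sign},
\[
\sup_{e^{-cn}\le\alpha\le1/4}\left|\frac{\P[\pLR\le\alpha]}{\alpha}-1\right|\to0
\]
for every $c\in(0,c^*)$ and for no $c>c^*$. In cases (b) and (c), this convergence fails for every $c>0$.
\end{corollary}

\begin{remark}[An explicit counterexample]
Let $X$ take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$, as in McNemar's test for two independent fair coins. Let $\beta=(1+\sqrt5)/2$ and $s=\frac32\log\beta$. Since $\beta^3+1=2\beta^2$, the values of $L_s$ are $-2\log\beta$, $0$ and $\log\beta$. Theorem~\ref{thm:main}(b) applies with $\Delta=\log\beta$, $c\approx0.103$, $\gamma\approx0.066$ and $\kappa>0.06$. Along suitable levels of order $e^{-cn}$, the Type-I error eventually exceeds the level by more than $6\%$.
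\end{remark}

\begin{remark}[The magnitudes must be random]
NRK allow independent errors with different symmetric laws. Theorem~\ref{thm:sign}(a) does not extend to that model. Suppose $|X_i|$ cycles deterministically through $1,2,3$, and group the observations in threes. Theorem~\ref{thm:main} then applies with trivial $Z$, and $L_s$ has span $2s$ for every $s$. Calibration fails at every exponent.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first locate the critical value to within $o(1)$. We then express the conditional Type-I error through the position of the critical value relative to the lattice. Finally, we find the limiting law of that position.

Fix $0<s_1<s<s_2<u^*$. Constants $C$ are nonrandom, do not depend on $n$, and may change between occurrences. Write
\[
\rho_n=\P[\hat p_n\le\alpha_n\mid\F_n]/\alpha_n,\qquad\text{so that}\qquad R_n(\alpha_n)=\E[\rho_n].
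\]

\subsection{Preliminary bounds}

\begin{lemma}\label{lem:moments}
Almost surely, for all $u\in[s_1,s_2]$, the law of $W$ given $Z$, tilted by $u$, has third absolute central moment at most $C$. Consequently, $j(\cdot,Z)$ and $k''(\cdot,Z)$ are bounded and Lipschitz on $[s_1,s_2]$, with nonrandom constants.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $0<s_1-\delta$ and $s_2+\delta<u^*$, and suppress $Z$ from the notation. From $j'=uk''$ and $0\le j\le M$, we get $k'(s_2+\delta)-k'(s_1-\delta)\le M/(s_1-\delta)$. The cumulant generating function of the centered tilted law, evaluated at $\pm\delta$, is therefore
\[
k(u\pm\delta)-k(u)\mp\delta k'(u)\le\delta M/(s_1-\delta).
\]
This bounds each absolute central moment, and hence bounds $k''$ and $|k'''|$.
\end{proof}

Let $\mathcal E_n$ be the event that
\[
|J_n(u)/n-I(u)|\le n^{-1/4}\quad\text{and}\quad|K_n''(u)/n-V(u)|\le n^{-1/4}\quad\text{for all }u\in[s_1,s_2].
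\]
Lemma~\ref{lem:moments} and Hoeffding's inequality on a grid of mesh $1/n$ give $\P[\mathcal E_n^c]\le Cne^{-\sqrt n/C}$. In particular, almost surely $\mathcal E_n$ holds for all large $n$.

For $u>0$ in the interior of $\{K_n<\infty\}$, Chernoff's bound reads
\begin{equation}\label{eq:chernoff}
\P[S_n\ge K_n'(u)\mid\F_n]\le e^{-J_n(u)}.
\end{equation}
By \eqref{eq:lr}, rejection implies $J_n(\hat s)\ge\log(1/(n\alpha_n))$. If $n\alpha_n<1$ and rejection is possible, apply \eqref{eq:chernoff} at the point where $J_n$ equals $\log(1/(n\alpha_n))$. This gives the first of the bounds
\begin{equation}\label{eq:crude}
\rho_n\le n,\qquad\E[\rho_n;\mathcal E_n^c]\to0.
\end{equation}
The first bound is trivial in the remaining cases, and it implies the second.

\subsection{Locating the critical value}

Define
\begin{equation}\label{eq:tn}
t_n=\min_{u\in[s_1,s_2]}\frac{\tau_n+K_n(u)}u,\qquad
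T_n(y)=\frac{\P[S_n\ge t_n+y\mid\F_n]}{\alpha_n}.
\end{equation}
The function being minimized has derivative $(J_n(u)-\tau_n)/u^2$, and $\tau_n/n\to I(s)$. So on $\mathcal E_n$, for large $n$, the minimizer $\tilde s_n$ is unique and satisfies
\[
J_n(\tilde s_n)=\tau_n,\qquad K_n'(\tilde s_n)=t_n.
\]
Moreover, $\tilde s_n\to s$ uniformly on $\mathcal E_n$.

\begin{lemma}\label{lem:sandwich}
For every $\epsilon>0$ and all large $n$, we have $T_n(\epsilon)-\epsilon\le\rho_n\le T_n(-\epsilon)$ on $\mathcal E_n$.
\end{lemma}

\begin{proof}
All estimates are uniform on $\mathcal E_n$. Suppose first that $\hat s\in[s_1,s_2]$. Then $r$ and $\lambda$ are of exact order $\sqrt n$. Since $1-\Phi(r)-\phi(r)/r=O(\phi(r)/r^3)$, the truncation is inactive and $\hat p_n=(1+O(1/n))\phi(r)/\lambda$. By the definition of $\tau_n$,
\[
\log(\alpha_n/\hat p_n)=J_n(\hat s)-J_n(\tilde s_n)
+\log\frac{\hat s\sqrt{V(\hat s)}}{\tilde s_n\sqrt{V(\tilde s_n)}}+o(1).
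\]
As $J_n'=uK_n''$, the first difference equals $\bar s(S_n-t_n)$ for some $\bar s$ between $\hat s$ and $\tilde s_n$. The logarithm is $O(|\hat s-\tilde s_n|)=O(|S_n-t_n|/n)$. So for large $n$, the test rejects if $S_n\ge t_n+\epsilon$ and does not reject if $S_n<t_n-\epsilon$.

If $\hat s<s_1$, then $\hat p_n\ge e^{-J_n(s_1)}/n>\alpha_n$, because $I(s_1)<c$. If $\hat s>s_2$, then $S_n>t_n$. Altogether,
\[
\{t_n+\epsilon\le S_n\le K_n'(s_2)\}\subset\{\hat p_n\le\alpha_n\}\subset\{S_n\ge t_n-\epsilon\}.
\]
Finally, \eqref{eq:chernoff} and $I(s_2)>c$ give $\P[S_n>K_n'(s_2)\mid\F_n]=o(\alpha_n)$.
\end{proof}

\subsection{The conditional tail at the critical value}

If $h>0$, let $a(Z)\in[0,h)$ be the offset for which $W\in a(Z)+h\Z$ almost surely. Define the \emph{phase}
\[
\Theta_n=s\Big(\sum_{i=1}^na(Z_i)-t_n\Big),\qquad\text{so that}\qquad S_n-t_n\in\Theta_n/s+h\Z.
\]
If $h=0$, put $\Theta_n=0$.

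\begin{lemma}\label{lem:br}
For large $n$, we have $T_n(-1)\le C$ on $\mathcal E_n$. Almost surely, uniformly for $y$ in bounded sets,
\[
T_n(y)=e^{-sy}\,\Psi_{sh}(\Theta_n-sy)+o(1).
\]
\end{lemma}

\begin{proof}
Condition on the $Z_i$ and tilt each summand by $\tilde s_n$. Let $\psi_n$ be the characteristic function of $S_n-t_n$ under the tilted law. Let $\mu_n$ be $\sqrt{2\pi nv}$ times the tilted law of $S_n-t_n$. Since $e^{-J_n(\tilde s_n)}=\alpha_ns\sqrt{2\pi nv}$, undoing the tilt gives
\begin{equation}\label{eq:tilt}
T_n(y)=s\int_{[y,\infty)}e^{-\tilde s_nw}\,\mu_n(dw).
\end{equation}
By Lemma~\ref{lem:moments} and the Berry--Esseen inequality, on $\mathcal E_n$ every interval of length one has $\mu_n$-mass at most $C$. This proves the first claim. It also shows that the range $w>A$ contributes at most $Ce^{-s_1A}$ to \eqref{eq:tilt}, for any $A>0$.

Let $d(\theta,u,z)$ be one minus the squared modulus of the characteristic function, at $\theta$, of the law of $W$ given $Z=z$ tilted by $u$. Then
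\[
|\psi_n(\theta)|\le\exp\Big(-\frac12\sum_{i=1}^nd(\theta,\tilde s_n,Z_i)\Big),\qquad
d(\theta,u,z)\ge\theta^2k''(u,z)-C|\theta|^3.
\]
Hence there is $\theta_0>0$ such that, almost surely for large $n$, we have $|\psi_n(\theta)|\le e^{-nv\theta^2/4}$ on $|\theta|\le\theta_0$. Lyapunov's theorem gives $\psi_n(\theta/\sqrt{nv})\to e^{-\theta^2/2}$.

Tilting preserves null sets. So $\E[d(\theta,u,Z)]>0$ unless $\theta(W-W')\in2\pi\Z$ almost surely. The exceptional $\theta$ form the set $(2\pi/h)\Z$ if $h>0$, and the set $\{0\}$ if $h=0$. The function $d$ is bounded and continuous in $(\theta,u)$, so the uniform strong law of large numbers applies on compact sets. Almost surely, then, $\psi_n$ is uniformly exponentially small on $\theta_0\le|\theta|\le\pi/h$ if $h>0$. The same holds on $\theta_0\le|\theta|\le m$, for every integer $m$, if $h=0$.

If $h>0$, Fourier inversion on $[-\pi/h,\pi/h]$ now gives $\mu_n(\{w\})\to h$, uniformly over bounded $w\in\Theta_n/s+h\Z$. The first such point in $[y,\infty)$ is $y+h\{(\Theta_n-sy)/(sh)\}$. Summing the geometric series in \eqref{eq:tilt} proves the claim.

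If $h=0$, inversion gives $\int f\,d\mu_n\to\int f(w)\,dw$ for every continuous integrable $f$ with compactly supported Fourier transform. This implies that $\mu_n$ converges vaguely to Lebesgue measure (Breiman, 1968, Chapter 10). By \eqref{eq:tilt}, $T_n(y)\to e^{-sy}$, and monotonicity makes the convergence locally uniform.
\end{proof}

\subsection{The distribution of the phase}

Suppose $h>0$, and put $g(z)=sa(z)-k(s,z)$. Then $g(Z)\equiv L_s\pmod{sh}$ almost surely, and
\begin{equation}\label{eq:phase}
\Theta_n=\sum_{i=1}^ng(Z_i)-\tau_n+D_n,\qquad D_n=\tau_n+K_n(s)-st_n.
\end{equation}
The term $D_n$ is not negligible and need not even be tight. However, it barely depends on any fixed number of the $Z_i$.

\begin{lemma}\label{lem:phase}
Suppose $h>0$.
\begin{enumerate}
\item[(i)] If $\theta\in(2\pi/(sh))\Z$ and $|\E e^{\ii\theta L_s}|<1$, then $\E e^{\ii\theta\Theta_n}\to0$.
\item[(ii)] If $\log(1/\alpha_n)=nc+o(\sqrt n)$, then $D_n$ converges in law to $\gamma\xi^2/2$.
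\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:tn} and the identity $(k/u)'=j/u^2$,
\[
D_n=\max_{u\in[s_1,s_2]}\Big[\tau_n\Big(1-\frac su\Big)+\sum_{i=1}^ns\int_u^s\frac{j(w,Z_i)}{w^2}\,dw\Big].
\]
Fix $m$, and define $D_{n,m}$ by omitting the terms $i\le m$. Each omitted term is at most $C|u-s|$ in absolute value. Almost surely, for large $n$, the new maximizer $\tilde s_{n,m}$ solves $\sum_{m<i\le n}j(u,Z_i)=\tau_n$, so it also tends to $s$. Evaluating each objective at the maximizer of the other gives
\[
|D_n-D_{n,m}|\le Cm\max(|\tilde s_n-s|,|\tilde s_{n,m}-s|)\to0\quad\text{almost surely}.
\]
We may thus replace $D_n$ by $D_{n,m}$ in \eqref{eq:phase}. After this replacement, $g(Z_1),\dots,g(Z_m)$ are independent of all other terms. Therefore
\[
\limsup_{n\to\infty}|\E e^{\ii\theta\Theta_n}|\le|\E e^{\ii\theta g(Z)}|^m=|\E e^{\ii\theta L_s}|^m.
\]
Let $m\to\infty$.

(ii) Almost surely, $J_n'(u)=nsv(1+o(1))$ uniformly for $u$ between $\tilde s_n$ and $s$. Hence
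\[
D_n=s\int_{\tilde s_n}^s\frac{J_n(u)-\tau_n}{u^2}\,du=(1+o(1))\frac{(J_n(s)-\tau_n)^2}{2ns^2v}.
\]
Since $\tau_n=nI(s)+o(\sqrt n)$, the central limit theorem for $J_n(s)$ finishes the proof.
\end{proof}

\subsection{Averaging over the conditioning variables}

If $L_s$ has span $\Delta$, then $s(W-W')\in\Delta\Z$ almost surely. This forces $h>0$ and $sh=N\Delta$ for a positive integer $N$.

Suppose $h=0$, so that $L_s$ is non-lattice. Lemmas~\ref{lem:sandwich} and~\ref{lem:br} show that $\rho_n\to1$ almost surely and that $\rho_n\le C$ on $\mathcal E_n$. With \eqref{eq:crude}, this gives $R_n(\alpha_n)\to1$.

Now suppose $h>0$. By compactness, it suffices to work along a subsequence on which $\Theta_n$ modulo $sh$ converges in law, say to $\Theta$. The function $\Psi_{sh}$ has one discontinuity on the circle. So for all but countably many $\epsilon\in(0,1)$, the same two lemmas, \eqref{eq:crude} and bounded convergence give
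\begin{equation}\label{eq:average}
\begin{split}
e^{-s\epsilon}\,\E[\Psi_{sh}(\Theta-s\epsilon)]-\epsilon&\le\liminf R_n(\alpha_n)\\
&\le\limsup R_n(\alpha_n)\le e^{s\epsilon}\,\E[\Psi_{sh}(\Theta+s\epsilon)].
\end{split}
\end{equation}

\paragraph{Proof of (a).}
By Lemma~\ref{lem:phase}(i), all nontrivial Fourier coefficients of $\Theta$ vanish, so $\Theta$ is uniform. Both expectations in \eqref{eq:average} equal one, and we let $\epsilon\to0$.

For the exact test, note that $p_n=\alpha_nT_n(S_n-t_n)$. Thus $\P[p_n\le\alpha_n\mid\F_n]/\alpha_n$ is the largest value not exceeding one that $T_n$ takes on $\Theta_n/s+h\Z$. On bounded parts of this lattice, $T_n(y)=\Psi_{sh}(0)e^{-sy}+o(1)$. The value in question is therefore $e^{-shU_n}+o_{\P}(1)$, where
\[
U_n=\big\{(\Theta_n-\log\Psi_{sh}(0))/(sh)\big\}
\]
is asymptotically uniform on $[0,1]$. Its expectation tends to $(1-e^{-sh})/(sh)$.

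\paragraph{Proof of (b).}
By Lemma~\ref{lem:phase}(i), the Fourier coefficients of $\Theta$ vanish outside $(2\pi/\Delta)\Z$. So the law of $\Theta$ is invariant under translation by $\Delta$. A geometric sum gives
\[
\frac1N\sum_{l=0}^{N-1}\Psi_{N\Delta}(y+l\Delta)=\Psi_\Delta(y).
\]
We may therefore replace $\Psi_{sh}$ by $\Psi_\Delta$ in \eqref{eq:average}. The values of $\Psi_\Delta$ lie in the interval \eqref{eq:range}, which proves the first claim.

Under the additional hypotheses, \eqref{eq:phase} gives $\Theta_n\equiv x+D_n\pmod\Delta$. By Lemma~\ref{lem:phase}(ii), $\Theta$ has the law of $x+\gamma\xi^2/2$ modulo $\Delta$. This law has no atom at $0$, so letting $\epsilon\to0$ proves \eqref{eq:profile}.

Finally, $\Pi$ has mean one on $(0,\Delta)$, and
\[
\frac1\Delta\int_0^\Delta\Pi(x)e^{-\ii\omega x}\,dx=\frac{\E e^{\ii\omega\gamma\xi^2/2}}{1+\ii\omega}=\frac{(1-\ii\omega\gamma)^{-1/2}}{1+\ii\omega}
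\]
has modulus $\kappa$. For a suitable $x_0$, the averages of $\Pi$ against the two probability densities $(1\pm\cos\omega(x-x_0))/\Delta$ are thus $1\pm\kappa$. This proves the last claim.\qed

\section{Discussion}\label{sec:discussion}

For i.i.d.\ sign-flipping, the restriction to levels $e^{-o(n)}$ is needed for calibration only when $|X|$ takes one value or two commensurable values. For every other law, the uncorrected Lugannani--Rice test is calibrated at all exponents in $(0,c^*)$.

Our limits are taken with the law fixed, and we give no rate. No rate can be uniform over the laws in Theorem~\ref{thm:sign}(a), since a third support point of very small mass is unlikely to be observed. For a fixed law, a rate should depend on how nearly the equation of Lemma~\ref{lem:powers} can have three solutions. We also leave open the boundary exponent $c=c^*$, resampling laws with fitted nuisance parameters, and permutation tests.

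\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31.

Bovier, A. and Mayer, H. (2015). A conditional strong large deviation result and a functional central limit theorem for the rate function. \emph{ALEA} 12.

Breiman, L. (1968). \emph{Probability}. Addison-Wesley.

Chaganty, N. R. and Sethuraman, J. (1993). Strong large deviation and local limit theorems. \emph{Ann. Probab.} 21.

Daniels, H. E. (1955). Discussion of the paper by Box and Andersen. \emph{J. R. Statist. Soc. B} 17.

Filaseta, M. and Solan, I. (1999). An extension of a theorem of Ljunggren. \emph{Math. Scand.} 84.

Honda, J. (2015). Exact asymptotics for the random coding error probability. arXiv:1506.03355.

Johnsen, P. V., Bakke, \O., Bj\o rnland, T., DeWan, A. T. and Langaas, M. (2021). Saddlepoint approximations in binary genome-wide association studies. arXiv:2110.04025.

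Ljunggren, W. (1960). On the irreducibility of certain trinomials and quadrinomials. \emph{Math. Scand.} 8.

Lugannani, R. and Rice, S. (1980). Saddle point approximation for the distribution of the sum of independent random variables. \emph{Adv. Appl. Probab.} 12.

Mills, W. H. (1985). The factorization of certain quadrinomials. \emph{Math. Scand.} 57.

Niu, Z., Huang, Z., Ray Choudhury, J. and Katsevich, E. Saddlepoint approximations for plug-in resampling. arXiv:2407.08911, revised version.

Niu, Z., Ray Choudhury, J. and Katsevich, E. (2024). The saddlepoint approximation for averages of conditionally independent random variables. arXiv:2407.08915.

Pierce, D. A. and Peters, D. (1999). Improving on exact tests by approximate conditioning. \emph{Biometrika} 86.

Schinzel, A. (1962). Solution d'un probl\`eme de K. Zarankiewicz sur les suites de puissances cons\'ecutives de nombres irrationnels. \emph{Colloq. Math.} 9.

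\endgroup

\appendix

\section{Sums of two powers}\label{app:powers}

\subsection{Two irreducibility results}

Irreducibility is over $\mathbb Q$. We quote the first result, which is also stated in the introduction of Filaseta and Solan (1999).

\begin{lemma}[Schinzel, 1962]\label{lem:schinzel}
Let $0<m<N$ be integers with $N\ne2m$, and let $d=\gcd(N,m)$. Then $(x^N-2x^m+1)/(x^d-1)$ is irreducible unless $(N,m)=(7d,2d)$ or $(7d,5d)$.
\end{lemma}

The second is a special case of the theorem of Ljunggren (1960) and Mills (1985). For this sign pattern Ljunggren's argument is short, so we include it.

\begin{lemma}\label{lem:ljunggren}
Let $0<p<m<N$ be integers with $p+m\ne N$. Then $Q=x^N-x^m-x^p+1$ has at most one non-cyclotomic irreducible factor, counted with multiplicity.
\end{lemma}

\begin{proof}
Write $A^*(x)=x^{\deg A}A(1/x)$. Since $Q-Q^*=(x^m+x^p)(x^{N-m-p}-1)$, every common root of $Q$ and $Q^*$ is a root of unity.

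Suppose $Q=AB$, where $A,B\in\Z[x]$ are monic and have roots $\zeta_A,\zeta_B$ that are not roots of unity. Put $G=A^*B$. Then $G$ vanishes at $1/\zeta_A$ and $Q$ does not. Also $G$ vanishes at $\zeta_B$ and $Q^*$ does not. So $G\ne\pm Q,\pm Q^*$.

On the other hand, $G(x)G(1/x)=Q(x)Q(1/x)$. Hence the squares of the coefficients of $G$ sum to $4$, its two extreme coefficients have product $1$, and $G(1)=0$. It follows that $\pm G=x^N-x^{m'}-x^{p'}+1$ with $0<p'<m'<N$. Comparing positive powers shows that
\[
x^{m-p}-x^p-x^m-x^{N-m}-x^{N-p}
\]
is unchanged when $(p,m)$ is replaced by $(p',m')$. Differentiating at $x=1$ gives $m-p=m'-p'$. After cancelling the first term, the lowest exponents give $\min(p,N-m)=\min(p',N-m')$. These two identities imply $\{p,N-m\}=\{p',N-m'\}$. So $\pm G$ is $Q$ or $Q^*$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:powers}}

Two distinct solutions can be labelled so that $a_1<a_2\le b_2<b_1$. Then $\beta^{b_1}<2\beta^{b_2}\le2\beta^{b_1-1}$, so $\beta<2$. Moreover, distinct solutions have distinct values of $a+b$, because the sum and product of $\beta^a$ and $\beta^b$ determine these two numbers.

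Suppose there are three solutions. After multiplying by a power of $\beta$, we may assume
\[
0\le a_1<a_2<a_3\le b_3<b_2<b_1.
\]
For $i<l$, put $Q_{il}=x^{a_i}+x^{b_i}-x^{a_l}-x^{b_l}$. Each $Q_{il}$ vanishes at $\beta$. It also has a simple root at $1$, since $a_i+b_i\ne a_l+b_l$. Let $f$ be the minimal polynomial of $\beta$, which is not cyclotomic.

\paragraph{Step 1: factorization.}
We claim that
\begin{equation}\label{eq:factor}
Q_{il}=x^{a_i}f\,C_{il},\qquad\text{where $C_{il}$ is a product of cyclotomic polynomials.}
\end{equation}
If $a_l<b_l$, this follows from Lemma~\ref{lem:ljunggren}. Otherwise $l=3$ and $a_3=b_3$, so $x^{-a_i}Q_{i3}=x^{N_i}-2x^{m_i}+1$ for $i=1,2$, with $N_1>N_2$. The inequality of arithmetic and geometric means, applied at $x=\beta$, gives $m_i>N_i/2$. By Lemma~\ref{lem:schinzel}, it remains to exclude $(N_i,m_i)=(7d,5d)$.

Suppose this case occurs. Since
\[
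x^7-2x^5+1=(x-1)(x^3-x-1)(x^3+x^2+1),
\]
the number $\beta^d$ is the unique real root of $x^3-x-1$. This determines $d$, so the other trinomial is not exceptional. By Lemma~\ref{lem:schinzel}, $f$ then has the form $(x^N-2x^m+1)/(x^{d'}-1)$ with $d'=\gcd(N,m)$. The exponents of its nonzero terms are exactly $0,d',2d',\dots,N-d'$.

However, $\beta$ is also a root of
\[
x^{3d}-x^d-1=(x^{4d}-x^{3d}-x^{2d}+1)/(x^d-1).
\]
This polynomial has no root of unity among its roots, so it is irreducible by Lemma~\ref{lem:ljunggren} and equals $f$. Its exponents $0,d,3d$ are not an arithmetic progression. This contradiction proves \eqref{eq:factor}.

\paragraph{Step 2: symmetry.}
Every cyclotomic polynomial other than $x-1$ is palindromic, and $x-1$ divides $C_{il}$ exactly once. So $C_{il}^*=-C_{il}$. It follows that the nonzero polynomial $G_{il}=Q_{il}/f$ satisfies
\begin{equation}\label{eq:symmetry}
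G_{il}(x)=-x^{e_i}G_{il}(1/x),\qquad e_i=a_i+b_i-\deg f.
\end{equation}
Both $G_{12}$ and $G_{13}$ satisfy \eqref{eq:symmetry} with exponent $e_1$. So does their difference $G_{23}=G_{13}-G_{12}$. But $G_{23}$ also satisfies it with exponent $e_2$. Hence $e_1=e_2$, that is, $a_1+b_1=a_2+b_2$. This is impossible for distinct solutions.\qed

\section{Proof of Theorem~\ref{thm:sign}}\label{app:sign}

Theorem~\ref{thm:main} applies along subsequences, since a subsequence of levels can be completed by setting $\alpha_n=e^{-cn}$. By compactness of $[c_1,c_2]$, bounds on its limit points at each exponent give bounds on $\underline R$ and $\overline R$.

Here $L_s=\ell(X)$, where $\ell(x)=sx-\log\cosh(sx)$. This function is continuous and strictly increasing, and $e^{\ell(y)}+e^{\ell(-y)}=2$. Suppose $L_s\in\ell_0+\Delta\Z$ almost surely. By continuity, $\ell(\pm y)\in\ell_0+\Delta\Z$ for every $y\in\mathcal M$. Distinct points of $\mathcal M$ thus give distinct solutions of $\beta^a+\beta^b=2e^{-\ell_0}$ with $\beta=e^\Delta$. Lemma~\ref{lem:powers} shows that $|\mathcal M|\le2$, and that $\Delta<\log2$ if $|\mathcal M|=2$.

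\paragraph{Three or more points.}
By the above, $L_s$ is non-lattice for every $s>0$. Theorem~\ref{thm:main}(a) gives the result.

\paragraph{Two points.}
The differences of the values of $L_s/s$ generate the same additive group as
\[
2y_1,\quad2y_2,\quad y_2-y_1-\chi(s),\qquad\text{where}\quad\chi(s)=\frac{k(s,y_2)-k(s,y_1)}s.
\]
So $L_s$ is lattice if and only if both $y_1/y_2$ and $\chi(s)/y_2$ are rational. This completes the proof of (a).

We have $\chi'(s)=(j(s,y_2)-j(s,y_1))/s^2>0$. Hence, when $y_1/y_2$ is rational, the values of $s$ with $L_s$ lattice form a countable dense subset of $(0,\infty)$. Their images under $I$ are countable and dense in $(0,c^*)$. One of these images lies in $(c_1,c_2)$, so Theorem~\ref{thm:main}(b) gives $\underline R<1<\overline R$. Since $\Delta<\log2$, the interval \eqref{eq:range} is contained in $[\log2,2\log2]$. This gives the two outer bounds.

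\paragraph{Sharpness.}
For $m\ge3$, the polynomial $x^m-2x^{m-1}+1$ is negative just to the right of $1$ and positive at $2$. Let $\beta_m$ be its largest root in $(1,2)$. At each fixed $x\in(1,2)$ the polynomial is negative for large $m$, so $\beta_m\to2$.

Take $X\in\{-1,0,1\}$ with $q<1$, and choose $s$ so that $e^{2s}=\beta_m^m$. Then
\[
\ell(1)=\log\beta_m,\qquad\ell(0)=0,\qquad\ell(-1)=(1-m)\log\beta_m,
\]
so $\Delta=\log\beta_m$. Also $\gamma=(1-q)\,j(s,1)^2\cosh^2(s)/s^2$, which tends to zero as $q\uparrow1$. Hence $\Pi(x)\to\Psi_\Delta(x)$ as $q\uparrow1$, for each $x\in(0,\Delta)$. As $x$ approaches the two ends of $(0,\Delta)$, the values $\Psi_\Delta(x)$ approach the two endpoints of \eqref{eq:range}. These tend to $\log2$ and $2\log2$ as $m\to\infty$. Choosing $c_1<I(s)<c_2$ completes the proof of (b).

\paragraph{One point.}
If $\mathcal M=\{y\}$, then $L_s$ has span $\Delta=2sy$ and $\gamma=0$. So $\Pi=\Psi_{2sy}$. As $c\uparrow c^*$ we have $s\to\infty$, and the endpoints of \eqref{eq:range} tend to $0$ and $\infty$. This proves (c).\qed

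\section{Proof of Proposition~\ref{prop:other}}\label{app:other}

We keep the notation $\rho_n$. The bound $\rho_n\le n$ in \eqref{eq:crude} holds at every level.

\subsection{Proof of (a)}

Let $\sigma^2=\E[X^2]$ and $z_n=\Phi^{-1}(1-\alpha_n)$. Then $z_n$ is bounded away from zero and is $o(\sqrt n)$. Choose $\eta_n\to0$ with $\eta_n\sqrt n/z_n\to\infty$. Write $r(u)$ and $\lambda(u)$ for the values of $r$ and $\lambda$ at $\hat s=u$.

By the strong law and the monotonicity of $K_n''$, almost surely $K_n''(u)\sim n\sigma^2$ uniformly on $(0,\eta_n]$. So $r(u)\sim\lambda(u)\sim u\sigma\sqrt n$ uniformly on that interval. In particular, $\hat p_n\sim1-\Phi(r)$ uniformly when $\hat s\le\eta_n$ and $r\ge z_n$.

\paragraph{The conditional tail.}
We claim that almost surely, uniformly over $u\le\eta_n$ with $r(u)\ge z_n$,
\begin{equation}\label{eq:moderate}
\P[S_n\ge K_n'(u)\mid\F_n]\sim1-\Phi(r(u)).
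\end{equation}
Condition on the $Z_i$, tilt by $u$, and let $\widetilde\E$ denote the resulting expectation. Fix a large $y$ and write $S_n-K_n'(u)=A+B$, where $A$ is the centered sum over the indices with $Z_i\le y$. The left side of \eqref{eq:moderate} equals $e^{-r(u)^2/2}\,\widetilde\E f(A+B)$, where $f(w)=e^{-uw}\mathbf 1(w\ge0)$. Let $G_A,G_B$ be centered normal variables with the variances of $A,B$, independent of each other and of $A,B$.

The function $f$ has total variation $2$. By the Berry--Esseen inequality, replacing $A$ by $G_A$ changes the expectation by at most $C_y/\sqrt n$. Since $\int f=1/u$, the second derivative of $w\mapsto\widetilde\E f(G_A+w)$ is bounded by $C/(un^{3/2})$ for large $n$, with $C$ independent of large $y$. Replacing $B$ by $G_B$ therefore changes the expectation by at most
\[
\frac{C\,\Var(B)}{un^{3/2}}\le\frac{C\,(\E[Z^2;Z>y]+o(1))}{u\sqrt n}.
\]
Finally, $\widetilde\E f(G_A+G_B)=e^{\lambda^2/2}(1-\Phi(\lambda))$. This is of exact order $1/(u\sqrt n)$ and is asymptotic to $e^{r^2/2}(1-\Phi(r))$. The relative error is thus at most $C_y\eta_n+C\,\E[Z^2;Z>y]+o(1)$. Letting $n\to\infty$ and then $y\to\infty$ through the integers proves \eqref{eq:moderate}.

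\paragraph{Almost sure convergence.}
By \eqref{eq:signlower}, rejection implies $r\ge z_n$. So \eqref{eq:moderate} gives $\limsup\rho_n\le1$. Conversely, fix $\delta\in(0,1)$. For large $n$, the test rejects whenever $\hat s\le\eta_n$ and $1-\Phi(r)\le(1-\delta)\alpha_n$. By \eqref{eq:chernoff} and the choice of $\eta_n$, we have $\P[S_n>K_n'(\eta_n)\mid\F_n]=o(\alpha_n)$. Hence \eqref{eq:moderate} gives $\liminf\rho_n\ge1-\delta$. So $\rho_n\to1$ almost surely.

\paragraph{Uniform integrability.}
Choose a compact interval $H\subset(0,\infty)$ with $\P[Z\in H]>0$. Let $\mathcal G_n$ be the event that at least $n\P[Z\in H]/2$ of $Z_1,\dots,Z_n$ lie in $H$. Its complement has exponentially small probability, so $\E[\rho_n;\mathcal G_n^c]\to0$.

On $\mathcal G_n$ we have $J_n(1)\ge n/C$. For large $n$, there is therefore $u\le1$ with $r(u)=z_n$, and it satisfies $z_n^2\le u^2\sum_iZ_i^2$. Tilt by $u$ and apply the Berry--Esseen inequality to the summands with $Z_i\in H$. This shows that $S_n$ falls in any given interval of length $1/u$ with tilted probability at most $C/(u\sqrt n)$. Undoing the tilt and summing over such intervals gives
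\[
\rho_n\le\frac{Ce^{-z_n^2/2}}{\alpha_nu\sqrt n}\le\frac{Cz_n}{u\sqrt n}\le C\Big(\frac1n\sum_{i=1}^nZ_i^2\Big)^{1/2}\quad\text{on }\mathcal G_n.
\]
The right side is bounded in $L^2$. Hence $\E[\rho_n]\to1$.

\subsection{Proof of (b)}

Let $N_n$ be the number of nonzero observations. Then $J_n\le N_n\log2$, so $\hat p_n\ge2^{-N_n}/n$. Rejection at level $e^{-cn}$ thus requires $N_n\log2\ge cn-\log n$. For $c>q\log2$, this $\F_n$-measurable event has exponentially small probability. Since $\rho_n\le n$, the claim follows.\qed

\section{Proof of Proposition~\ref{prop:floor}}\label{app:floor}

Consider the cumulant generating function
\[
\mathcal K_y(u)=u^2/2+\log(1-\pi_0+\pi_0e^{uy})-\pi_0uy.
\]
Take $\pi_0=e^{-y_0}/y_0$, $y=y_0$ and saddlepoint $u=1$. The tilted success probability is $m=1/(1+y_0(1-\pi_0))$. As $y_0\to\infty$,
\[
r^2=1+2\big(y_0m-\log(1-\pi_0+1/y_0)\big)\to3,\qquad\lambda^2=1+y_0^2m(1-m)\to\infty.
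\]
So the Lugannani--Rice formula tends to $1-\Phi(\sqrt3)-\phi(\sqrt3)/\sqrt3<0$. Fix a large $y_0$. By continuity, there is $\delta\in(0,1/2)$ such that the formula for $\mathcal K_y$ at saddlepoint $u$ is negative on the compact set $|u-1|\le\delta$, $|y-y_0|\le\delta$.

Let $\sigma^2=\Var[W]$. Let $\mathcal A_i$ be the event that $y=Z_i/(\sigma\sqrt n)$ is within $\delta$ of $y_0$ and that $Z_l\le n^{1/3}$ for all other $l\le n$. For large $n$, the events $\mathcal A_1,\dots,\mathcal A_n$ are disjoint. Each has probability of exact order $n^{-\nu/2}$.

Condition on $\mathcal A_i$. By Taylor's theorem and the law of large numbers, the function $u\mapsto K_n(u/(\sigma\sqrt n))$ and its first two derivatives are within $o_{\P}(1)$ of those of $\mathcal K_y$, uniformly on $[0,2]$. Also, $(S_n-W_i)/(\sigma\sqrt n)$ is asymptotically standard normal and independent of $(Z_i,W_i)$. So the event
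\[
|S_n/(\sigma\sqrt n)-\mathcal K_y'(1)|\le\delta/2
\]
has conditional probability bounded away from zero. Since $\mathcal K_y''\ge1$, on this event the rescaled saddlepoint lies within $\delta$ of $1$ and $\pLR<0$, apart from a set of conditional probability $o(1)$. Summing over $i$ proves the proposition.\qed

\end{document}
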